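\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\RH}{\mathcal{RH}_\infty^{n\times n}}
\newcommand{\sbar}{\overline{\sigma}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Any Two Nonlinear Lipschitz Fading-Memory Systems Can Oscillate Through Filters of Arbitrarily Small Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many nonlinear subsystems the cyclic small phase theorem can tolerate. We consider square, multi-input multi-output, time-invariant systems that are globally Lipschitz with fading memory, and assume no smoothness. Take any finite list of nonzero such systems, at least two of them nonlinear. Our main result provides stable minimum-phase rational filters, with segmental phase arbitrarily close to zero at all frequencies, that give the negative feedback loop a periodic oscillation when placed between the systems. The nonlinear systems are prescribed and may be arbitrarily close to the identity. If the subsystems are conic and their angles add up with the phase bounds of the filters to less than $\pi$, then robust stability holds if and only if at most one subsystem is nonlinear. It follows that a phase notion which agrees with the segmental phase on linear systems, and obeys a small phase theorem for four subsystems, cannot give any nonlinear system of this class a phase bound below $\pi/2$.
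\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{lassical} control offers two simple ways to certify a loop of stable linear time-invariant (LTI) subsystems. One multiplies the gains and stays below one. The other adds the phases and stays between $-\pi$ and $\pi$. With each gain taken as a supremum over frequency, the first argument carries over to any number of nonlinear subsystems \cite{Zames}. This paper asks whether the second does.

For multi-input multi-output (MIMO) LTI systems, Chen, Chen, Zhao, Chen and Qiu \cite{Cyclic} introduced the \emph{segmental phase} for this purpose. It reduces to the Bode phase for scalar systems and yields a small phase theorem for a cyclic loop of any length. The sectorial phase, by comparison, is limited to two subsystems \cite{Cyclic,Ponomarev}. Yang, Chen and Qiu \cite{Cactus} have since obtained necessary and sufficient robust stability conditions for LTI cyclic loops and have treated cactus networks. Both \cite{Cyclic} and \cite{Cactus} leave the nonlinear extension open, although the biochemical loops that motivate the cyclic structure typically contain several nonlinear stages \cite{Sontag,Arcak}.

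Two existing notions each provide half of such an extension. The nonlinear phase of \cite{Phase} is consistent with the Bode phase and is small for a weak static nonlinearity, but its stability theorem concerns two subsystems. The singular angle of \cite{Angle}, which is related to the secant criterion \cite{Sontag} and the scaled relative graph \cite{SRG}, handles any number of subsystems. However, it counts the variation of gain over frequency as angle, so a filter whose Bode phase is almost zero can have an angle of almost $\pi/2$. One would like a single notion with both strengths.

We show that no such notion exists, and that every nonlinear system in a broad class is an obstruction. The class consists of the time-invariant systems that are globally Lipschitz with fading memory (Definition~\ref{def:class}). It contains saturations, dead zones, stable rational systems and delays, together with their sums and cascades. Within this class we prove the following.
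\begin{enumerate}
\item If a loop of nonzero subsystems contains two nonlinear ones, then it oscillates for some choice of connecting filters of arbitrarily small segmental phase (Theorem~\ref{thm:osc}).
\item For conic subsystems connected by phase-bounded uncertain filters, the cyclic small phase condition guarantees stability if and only if at most one subsystem is nonlinear (Theorem~\ref{thm:dich}).
\item In any phase theory valid for four subsystems, the phase bound of a nonlinear system and the phase bound of the filters of almost zero segmental phase add up to at least $\pi/2$. This constant is sharp (Theorem~\ref{thm:nogo}).
\end{enumerate}

The closest negative results known to us are of two kinds. Shamma \cite{Shamma} and Megretski and Treil \cite{MT} showed that frequency-dependent scalings are invalid for time-varying uncertainty, by building a perturbation to fit a given LTI system. Counterexamples to the Aizerman and Kalman conjectures \cite{Fitts,Seiler} use a particular nonlinearity, or build one to fit the plant. Here the nonlinear systems are arbitrary and fixed first, and the LTI parts have almost no phase. The situation also differs from the fact that a product of positive definite matrices can have negative eigenvalues \cite{Ballantine}. The segmental phase repairs that failure, whereas the present one occurs even for scalar signals.

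Two ideas in the proof are classical. One is frequency conversion by a strongly pumped nonlinearity, as in parametric amplifiers \cite{ManleyRowe}. The other is to balance finitely many harmonics and treat the rest by a contraction \cite{MeesBergen}. The new ingredient is a finite set of tones, the pumps included, that regenerates itself under arbitrary given nonlinearities.

Section~\ref{sec:problem} formulates the problems. Section~\ref{sec:static} gives the self-regenerating tones for static maps, and Section~\ref{sec:dyn} transfers them to dynamical systems. Section~\ref{sec:main} contains the main results, Section~\ref{sec:nogo} draws the consequences for phase notions, and Section~\ref{sec:concl} concludes. The two longer proofs are in the appendices.

\emph{Notation:} We write $|\cdot|$ for the Euclidean norm, $\sbar$ for the largest singular value, $\RH$ for the stable proper real-rational matrices, and $\T=\R/2\pi\Z$. A hat denotes a Fourier transform on $\R$ or a Fourier coefficient on $\T^d$. The phasor of a real $T$-periodic signal $u$ at a positive multiple $\omega$ of $2\pi/T$ is $u[\omega]=\frac2T\int_0^Tu(t)e^{-j\omega t}dt$. Subsystem indices are read modulo $m$.

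\section{Problem Formulation}\label{sec:problem}

\begin{definition}\label{def:class}
The class $\F$ consists of the operators $P$ on bounded continuous signals $\R\to\R^n$ that commute with time shifts, satisfy $P0=0$, and admit a finite nonnegative Borel measure $\mu$ on $[0,\infty)$ such that, for all $u$, $v$ and $t$,
\begin{equation}\label{eq:lip}
|(Pu)(t)-(Pv)(t)|\le(\mu*|u-v|)(t):=\int|u(t-\tau)-v(t-\tau)|\,d\mu(\tau).
\end{equation}
We call $P$ \emph{nonlinear} if it is not a linear operator.
\end{definition}

Such a system is causal, and its incremental $L_2$ gain is at most the mass of $\mu$. The class contains $\RH$, delays and all globally Lipschitz static maps vanishing at zero. It is closed under sums and cascades. By causality, its members also act on unbounded continuous signals that vanish for $t\le0$.

Given $P_1,\dots,P_m\in\F$ and filters $W_1,\dots,W_m\in\RH$, consider the cyclic feedback system
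\begin{equation}\label{eq:loop}
x_1=e-W_mP_mx_m,\qquad x_{k+1}=W_kP_kx_k\quad(1\le k<m).
\end{equation}

\begin{definition}
Consider continuous signals vanishing for $t\le0$. The loop \eqref{eq:loop} is \emph{well-posed} if each such $e$ determines a unique such $x=(x_1,\dots,x_m)$. It is \emph{stable} if there is $\gamma$ with $\|x\|_{L_2[0,T]}\le\gamma\|e\|_{L_2[0,T]}$ for all such solutions and all $T$. An \emph{oscillation} is a nonconstant periodic solution on $\R$ with $e=0$.
\end{definition}

\begin{lemma}\label{lem:unstable}
A loop that has an oscillation is not stable.
\end{lemma}
\begin{proof}
Let $x$ be the oscillation and $G=W_mP_m\cdots W_1P_1\in\F$. Then $x_1\ne0$ and $x_1+Gx_1=0$. Let $\chi$ be continuous, equal to $0$ for $t\le0$ and to $1$ for $t\ge1$. The signal $\chi x_1$ is a response to $e=\chi x_1+G(\chi x_1)$, and $e(t)\to0$ as $t\to\infty$ by \eqref{eq:lip}. So the energy of $e$ on $[0,T]$ is $o(T)$, while that of $\chi x_1$ grows linearly.
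\end{proof}

For nonzero $a,b\in\C^n$, let $\theta(a,b)=\arccos\bigl(\re(a^*b)/(|a||b|)\bigr)$. This is a spherical distance and obeys the triangle inequality. For $0\le r<\pi/2$, the nonzero $b$ with $\theta(a,b)\le r$ form a convex cone. The cone contains every $b$ with $|b-ca|\le c|a|\sin r$ for some $c>0$. The singular angle of an invertible matrix is $\theta(A)=\sup_{a\neq0}\theta(a,Aa)$. For $0<\epsilon<\pi/2$, define the set of phase-bounded filters
\[
\W_\epsilon=\{W\in\RH\mid W^{-1}\in\RH,\ \theta(W(j\omega))\le\epsilon\ \text{for all }\omega\in[0,\infty]\}.
\]
As for the uncertainty sets of \cite{Cyclic}, the gain is unrestricted.

\begin{remark}\label{rem:phases}
For $n=1$ the bound reads $|\angle W(j\omega)|\le\epsilon$. In general it says that the normalized numerical range of $W(j\omega)$ lies in the circular segment with arc $[-\epsilon,\epsilon]$. Hence the sectorial phase lies in $[-\epsilon,\epsilon]$. For $\epsilon<\pi/4$ the segmental phase lies in $[-3\epsilon,3\epsilon]$, because its arc has length at most $2\epsilon$ and contains a normalized eigenvalue.
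\end{remark}

\begin{problem}[Robust stability]\label{prob:1}
When $P_1,\dots,P_m$ are allowed to be nonlinear, can phase bounds on the filters guarantee stability of \eqref{eq:loop}?
\end{problem}

\begin{problem}[Nonlinear phase]\label{prob:2}
Can the segmental phase be extended to nonlinear systems so that the cyclic small phase theorem remains true?
\end{problem}

\section{Phase Matching for Static Maps}\label{sec:static}

A filter of small phase can change the size of each tone freely, but can hardly change its direction. This suggests the following notion.

\begin{definition}
Vectors $a,b\in\C^n$ are \emph{$\epsilon$-aligned} if both are nonzero and $\bigl|a/|a|-b/|b|\bigr|<\epsilon$.
\end{definition}

Let $S$ be a nonempty finite set and $V=(\C^n)^S$. The components of $z\in V$ are $z_g\in\C^n$, $g\in S$. Later $S$ will be a set of carrier frequencies and $z$ a vector of complex envelopes.

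\begin{theorem}\label{thm:static}
Let $m\ge2$, and let $f_1,\dots,f_m\colon V\to V$ be globally Lipschitz with $f_k(0)=0$. Suppose that no component $f_{k,g}\colon V\to\C^n$ is additive. Then for every $\epsilon>0$ there are an integer $d$ and nonzero trigonometric polynomials $z_1,\dots,z_m\colon\T^d\to V$, with pairwise disjoint spectra, such that
\[
\widehat{z_{k+1,g}}(\lambda)\ \text{ is $\epsilon$-aligned with }\ \widehat{f_{k,g}\circ z_k}(\lambda)
\]
for all $k$, $g\in S$ and $\lambda\in\Z^d$ with $\widehat{z_{k+1,g}}(\lambda)\ne0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:static}.
\end{proof}

The mechanism is as follows. Each map is driven by its own large pump, and shifts the frequency of a small tone by combinations of the frequencies of that pump. With two pumps, a small tone can go around the loop many times, at a new frequency each time, before returning to its starting frequency. It may use the tolerance $\epsilon$ at every stage, so a long enough route absorbs any phase mismatch. Branches leaving these closed routes then regenerate the pumps. In an LTI loop a tone keeps its frequency, and the tolerance of each filter is available only once.

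\section{Phase Matching for Dynamical Systems}\label{sec:dyn}

\subsection{The Additivity Defect}

Causality enters the construction through a standard uniqueness fact.

\begin{lemma}\label{lem:half}
The Fourier transform of a nonzero finite complex measure supported on a half-line is nonzero on an open dense subset of $\R$.
\end{lemma}
\begin{proof}
The transform extends holomorphically to a half-plane and is continuous up to the boundary. If it vanishes on an interval, then it vanishes identically by Schwarz reflection.
\end{proof}

For $P\in\F$ put $D_P(u,v)=P(u+v)-Pu-Pv$. It is symmetric in $u$ and $v$, and \eqref{eq:lip} gives
\begin{equation}\label{eq:defect}
|D_P(u,v)|\le2\mu*|u|,\qquad|D_P(u,v)-D_P(u,v')|\le2\mu*|v-v'|.
\end{equation}

\begin{lemma}\label{lem:defect}
Let $P\in\F$ be nonlinear.
\begin{enumerate}
\item[(i)] There are compactly supported continuous $u,v$ such that $D_P(u,v)$ is integrable and its Fourier transform is nonzero on an open dense set.
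\item[(ii)] If $G\in\F$ is linear and nonzero, then $GCP$ is nonlinear for some real matrices $C$ arbitrarily close to $I$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose that $D_P$ vanishes on compactly supported signals. By \eqref{eq:defect} and dominated convergence it vanishes on all signals. Then $P$ is additive and continuous, hence linear. So $D_P(u,v)\neq0$ for some compactly supported $u,v$. By \eqref{eq:defect} this function is integrable and supported on a half-line, and Lemma~\ref{lem:half} applies.

(ii) By \eqref{eq:lip} and the duality of $L_1(\mu)$ with $L_\infty(\mu)$, the system $G$ is convolution with a nonzero finite matrix measure on $[0,\infty)$. By Lemma~\ref{lem:half} there is a frequency at which both its transform $\widehat G$ and the transform $\widehat D$ of the defect in (i) are nonzero. The transform of $D_{GCP}(u,v)$ there is $\widehat GC\widehat D$. This is a nonzero linear function of the real matrix $C$, so it does not vanish on a neighborhood of $I$.
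\end{proof}

\subsection{Reduction to Finitely Many Carriers}

Let $S$ be a finite set of positive multiples of $2\pi/T$. For $z\in V=(\C^n)^S$ and $g\in S$, define
\begin{equation}\label{eq:envelope}
u_z(t)=\re\sum_{h\in S}z_he^{jht},\qquad f_{k,g}(z)=(P_ku_z)[g].
\end{equation}
These maps are globally Lipschitz and vanish at zero. We need one set $S$ on which every subsystem distorts every carrier.

\begin{lemma}\label{lem:band}
If $P_1,\dots,P_m\in\F$ are nonlinear, then $T$ and a nonempty $S$ can be chosen so that no $f_{k,g}$ is additive.
\end{lemma}
\begin{proof}
For each $P_k$ take a pair of signals from Lemma~\ref{lem:defect}(i). Choose a compact interval $\mathcal I\subset(0,\infty)$ of positive length on which none of the $m$ transformed defects vanishes. Let $\mathcal B$ be the space of $\R^n$-valued Schwartz functions with spectrum in $\mathcal I\cup(-\mathcal I)$. Fix $P=P_k$.

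We first claim that, for integrable bounded continuous $u$ and $v$, the $L_1$ distance between $D_P(u,v)$ and $D_P(u,v')$ can be made arbitrarily small with $v'\in\mathcal B$. By \eqref{eq:defect} the difference is at most $4\mu*|u|$. Its integral outside a large interval $[-a,a]$ is therefore small, whatever $v'$ is. Its integral over $[-a,a]$ is at most $2\int|v-v'|\,d\nu$, where $\nu$ is the image of $dt\,d\mu(\tau)$, $|t|\le a$, under $(t,\tau)\mapsto t-\tau$. This is a finite measure on $(-\infty,a]$. If $F\in L_\infty(\nu)$ annihilates $\mathcal B$, then the transform of $F\,d\nu$ vanishes on $\mathcal I$, so $F=0$ by Lemma~\ref{lem:half}. Thus $\mathcal B$ is dense in $L_1(\nu)$, which proves the claim.

Applying the claim to each argument in turn gives $u,v\in\mathcal B$ such that the transform of $D_P(u,v)$ has no zero on $\mathcal I$. Let $S=\mathcal I\cap(2\pi/T)\Z$, which is nonempty for large $T$. By Poisson summation, the periodizations $\sum_lu(\cdot+lT)$ and $\sum_lv(\cdot+lT)$ equal $u_z$ and $u_{z'}$ for some $z,z'\in V$. As $T\to\infty$,
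\[
\int_{-T/2}^{T/2}\mu*|u_z-u|\,dt\le\int\!\!\int_{|t+\tau|>T/2}|u(t)|\,dt\,d\mu(\tau)\to0,
\]
and likewise for $v$. Hence \eqref{eq:defect} gives, uniformly in $g\in S$,
\[
\tfrac T2\bigl(f_{k,g}(z+z')-f_{k,g}(z)-f_{k,g}(z')\bigr)=\widehat{D_P(u,v)}(g)+o(1).
\]
The first term on the right is bounded away from zero on $\mathcal I$. Any sufficiently large $T$ therefore works for all $k$.
\end{proof}

\subsection{Slow Modulation}

\begin{theorem}\label{thm:dyn}
Let $m\ge2$, let $P_1,\dots,P_m\in\F$ be nonlinear, and let $\epsilon>0$. There are $T_*>0$, pairwise disjoint nonempty finite sets $\Omega_k$ of positive multiples of $2\pi/T_*$, and signals $u_k(t)=\re\sum_{\omega\in\Omega_k}u_k[\omega]e^{j\omega t}$ such that $u_{k+1}[\omega]$ is $\epsilon$-aligned with $(P_ku_k)[\omega]$ for every $k$ and every $\omega\in\Omega_{k+1}$.
\end{theorem}
\begin{proof}
Take $T$ and $S$ from Lemma~\ref{lem:band}, and apply Theorem~\ref{thm:static} to the maps \eqref{eq:envelope}. For a large integer $N$ put $T_*=TN^d$, $\xi=\frac{2\pi}T(N^{-1},\dots,N^{-d})$ and
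\[
u_k(t)=\re\sum_{g\in S}z_{k,g}(\xi t)e^{jgt}.
\]
For large $N$, the finitely many frequencies $g+\lambda\cdot\xi$ that occur are positive, and distinct pairs $(g,\lambda)$ give distinct frequencies. So the sets $\Omega_k$ of frequencies present in the $u_k$ are disjoint, and $u_k[g+\lambda\cdot\xi]=\widehat{z_{k,g}}(\lambda)$.

The function $Y_k(t,\phi)=(P_ku_{z_k(\phi)})(t)$ is continuous on $(\R/T\Z)\times\T^d$. We have $|u_k(t-\tau)-u_{z_k(\xi t)}(t-\tau)|\le c\min(1,\tau/N)$ with $c$ independent of $N$. By \eqref{eq:lip}, it follows that $(P_ku_k)(t)-Y_k(t,\xi t)\to0$ uniformly in $t$.

Each nontrivial character of $(\R/T\Z)\times\T^d$ has zero mean along the closed curve $t\mapsto(t,\xi t)$ once $N$ is large. The mean of any continuous function along this curve therefore tends to its mean over the torus. Applied to $2Y_k(t,\phi)e^{-jgt-j\lambda\cdot\phi}$, this gives
\[
(P_ku_k)[g+\lambda\cdot\xi]\to\widehat{f_{k,g}\circ z_k}(\lambda).
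\]
Alignment is an open condition, and only finitely many alignments are required.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{An Oscillation Theorem}

It remains to turn alignment into an exact periodic solution with rational filters.

\begin{theorem}\label{thm:osc}
Let $P_1,\dots,P_m\in\F$ be nonzero, and suppose that at least two of them are nonlinear. For every $\epsilon\in(0,\pi/2)$ there are $W_1,\dots,W_m\in\W_\epsilon$ such that the loop \eqref{eq:loop} is well-posed and has an oscillation, and hence is not stable. The filters can be chosen so that, in addition,
\begin{equation}\label{eq:gain}
\prod_{k=1}^m\sbar(W_k(j\omega))\le\epsilon\quad\text{for all }\omega\in[0,\infty].
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:osc}.
\end{proof}

For small $\epsilon$, the filters thus satisfy both the gain condition and the phase condition of the mixed theorem \cite[Th.~4]{Cyclic} at every frequency, with as much room as desired. This does not conflict with the nonlinear small gain theorem, because their gains peak at different frequencies. The phase bound, in contrast, is already uniform in frequency.

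\begin{example}
Let $n=1$, and let $P_1=P_2$ be the static map $x\mapsto x+10^{-6}\tanh x$. There are two stable minimum-phase rational filters, each with Bode phase within one degree of zero, for which \eqref{eq:loop} oscillates. If the two nonlinearities are replaced by any positive constants, the same loop is stable and its phase never exceeds two degrees in magnitude. The same conclusions hold for two saturations, or for a saturation and a dead zone.
\end{example}

\subsection{A Necessary and Sufficient Condition}

For $0\le r<\pi/2$, call $P\in\F$ \emph{$r$-conic} if, for some $c>0$, the system $P-cI$ satisfies \eqref{eq:lip} with a measure of mass at most $c\sin r$. A scalar static map with slopes in $[a,b]$, $a>0$, is $r$-conic with $\sin r=(b-a)/(b+a)$. This $r$ is the phase bound given to such a map in \cite{Phase}. The next result answers Problem~\ref{prob:1} for conic subsystems under the small phase condition.

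\begin{theorem}\label{thm:dich}
Let each $P_k\in\F$ be $r_k$-conic, let $\alpha_k\in(0,\pi/2)$, and suppose that
\[
\sum_{k=1}^m(r_k+\alpha_k)<\pi.
\]
The loop \eqref{eq:loop} is stable for all $W_k\in\W_{\alpha_k}$ if and only if at most one of $P_1,\dots,P_m$ is nonlinear.
\end{theorem}
\begin{proof}
Conic systems are nonzero, so necessity follows from Theorem~\ref{thm:osc} with $\epsilon=\min_k\alpha_k$.

Sufficiency combines the angle addition used in \cite{Cyclic} with the conic sector argument of \cite{Zames}. Let all subsystems except possibly $P_l$ be linear, and let $c$ be the center of $P_l$. Then $x_l=e'-LP_lx_l$, where $L$ is the LTI cascade of the remaining blocks and $e'$ is the output of a stable LTI system driven by $e$.

Let $\re s>0$. The vector $W_k(s)a$ is a Poisson average of the vectors $W_k(j\omega)a$, so $\theta(W_k(s))\le\alpha_k$ by convexity. A linear $r_k$-conic system with center $c_k$ has a transfer matrix within $c_k\sin r_k$ of $c_kI$, so its angle is at most $r_k$. Hence $\theta(L(s))\le\alpha$ for a constant $\alpha\in[\pi/2,\pi-r_l)$.

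If $\theta(a,b)\le\alpha$, then $|a+b|\ge\max(|a|,|b|)\sin\alpha$. So $(I+cL)^{-1}$ and $(I+cL)^{-1}cL$ have $\mathcal H_\infty$ norm at most $1/\sin\alpha$. Now write
\[
x_l=(I+cL)^{-1}e'-(I+cL)^{-1}cL\,(c^{-1}P_l-I)x_l.
\]
On each interval $[0,T]$, the last operator has $L_2$ gain at most $\sin r_l/\sin\alpha<1$. This bounds $x_l$, and hence all the signals, in terms of $e$.
\end{proof}

\section{Consequences for Nonlinear Phase Notions}\label{sec:nogo}

We turn to Problem~\ref{prob:2}. By a \emph{phase notion} we mean any rule $\Theta$ that assigns a real interval, possibly frequency dependent, to each system in some family. No continuity or invariance is required, and inclusions are understood at all frequencies. We call $\Theta$ \emph{valid for four subsystems} if every well-posed loop \eqref{eq:loop} with $m=2$, built from that family and satisfying
\[
\Theta(P_1)+\Theta(W_1)+\Theta(P_2)+\Theta(W_2)\subset(-\pi,\pi),
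\]
is stable.

\begin{theorem}\label{thm:nogo}
Let $\Theta$ be valid for four subsystems. Suppose that $\Theta(P)\subset[-\alpha,\alpha]$ for one nonlinear $P\in\F$. Suppose also that, for some $\epsilon>0$, every $W\in\W_\epsilon$ has a phase $\Theta(W)\subset[-\alpha',\alpha']$. Then
\[
\alpha+\alpha'\ge\pi/2.
\]
The constant $\pi/2$ cannot be increased.
\end{theorem}
\begin{proof}
If $\alpha+\alpha'<\pi/2$, then the loop given by Theorem~\ref{thm:osc} for $P_1=P_2=P$ satisfies the phase condition, is well-posed, and is not stable.

For sharpness, let $\theta_2(P)$ be the supremum of the angle in $L_2[0,\infty)$ between $u$ and $Pu$, and put $\Theta(P)=[-\theta_2(P),\theta_2(P)]$. By the cyclic small angle theorem of \cite{Angle}, a well-posed cyclic loop of causal stable systems whose angles add up to less than $\pi$ is stable. So $\Theta$ is valid. The filters in $\W_\epsilon$ are passive, so $\alpha'=\pi/2$ is admissible. An $r$-conic system has $\theta_2\le r$, and nonlinear such systems exist for every $r>0$.
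\end{proof}

Letting $\epsilon\to0$ and using Remark~\ref{rem:phases} gives the following.

\begin{corollary}
Let $\Theta$ be valid for four subsystems, and let it agree with the segmental or the sectorial phase on some $\W_\epsilon$. For $n=1$, this means that it agrees with the Bode phase there. Then every $P\in\F$ with $\Theta(P)\subset[-\alpha,\alpha]$ for some $\alpha<\pi/2$ is linear.
\end{corollary}

An extension of the segmental phase therefore cannot give even the weakest nonlinearity a better symmetric bound than the $\pm\pi/2$ associated with passivity. Theorem~\ref{thm:nogo} also shows that the two-subsystem theorem of \cite{Phase} does not extend to four subsystems. Finally, it explains the conservatism of the singular angle on LTI systems. Any valid notion that gives some nonlinear system a small phase must assign a phase of nearly $\pi/2$ or more, or no phase at all, to some filters whose Bode phase is almost zero.

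\section{Conclusions and Future Works}\label{sec:concl}

For time-invariant, globally Lipschitz systems with fading memory, we have shown that two nonlinear subsystems in a loop of nonzero subsystems can always be brought to oscillation by filters of arbitrarily small phase. For conic subsystems this gives the exact reach of the cyclic small phase condition: it tolerates one nonlinear subsystem and no more.

The result is an existence theorem. The filters have sharp resonances, and we neither bound their order nor claim that the oscillation is attracting. It would be useful to know how much gain variation is needed to destabilize a given pair of nonlinearities, and which restrictions on resonance restore a positive theorem. Time-varying systems and systems that are only locally Lipschitz are not covered.

\appendices

\section{Proof of Theorem~\ref{thm:static}}\label{app:static}

We may assume $\epsilon<1$. We construct $z_k=p_k+b\zeta_k$, where $p_k$ is a pump, $\zeta_k$ is a finite sum of tones, and $b>0$ is small. For a Lipschitz map on $V$, let $\partial_h$ and $\bar\partial_h$ denote its Wirtinger Jacobians with respect to $z_h$. They are bounded and exist almost everywhere by Rademacher's theorem.

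\emph{Step 1: The pumps.}
For each $k$ and $g$, fix a nonzero vector of the form
\begin{equation}\label{eq:w}
w_{k,g}=f_{k,g}(z+z')-f_{k,g}(z)-f_{k,g}(z').
\end{equation}
The vectors $\epsilon$-aligned with $w_{k-1,g}$ form an open set, so they include a real basis $v_{k,g,1},\dots,v_{k,g,2n}$ of $\C^n$. Let $d=2nm|S|$ and label the coordinates of $\T^d$ as $\phi_{k,g,l}$. The first label splits $\Z^d$ as $\Lambda_1\oplus\dots\oplus\Lambda_m$. For $R>0$ put
\[
p_{k,g}(\phi)=R\sum_{l=1}^{2n}v_{k,g,l}\cos\phi_{k,g,l}.
\]
The range of $p_k$ is $RQ_k$, where $Q_k\subset V$ is a parallelepiped with $0$ in its interior. The image of Haar measure under $p_k$ has the same null sets as Lebesgue measure on $RQ_k$.

Let $F$ be bounded and measurable on $V$. The function $F\circ p_k$ is even in each variable. Its Fourier coefficients are supported in $\Lambda_k$ and are equal at $\kappa$ and $-\kappa$. If only finitely many are nonzero, then $F\circ p_k$ is a polynomial in the cosines. In that case $F$ agrees almost everywhere on $RQ_k$ with a polynomial in the real coordinates.

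Fix $R$ so large that the following hold for all $k$ and $g$.
\begin{enumerate}
\item[(a)] There is $h=h(k,g)\in S$ such that the Fourier coefficient $K_{k,g}(\kappa)\in\C^{n\times n}$ of $(\partial_hf_{k,g})\circ p_k$ is nonzero for infinitely many $\kappa\in\Lambda_k$.
\item[(b)] If $c,c'\in\C^n$ and $\psi=c^\top f_{k,g}+c'^\top\overline{f_{k,g}}$ is not additive, then $(\nabla\psi)\circ p_k$ has infinitely many nonzero Fourier coefficients.
\end{enumerate}
To justify (a), suppose it fails for arbitrarily large $R$. Then every $\partial_hf_{k,g}$ is a bounded polynomial on $V$, hence constant. Subtracting a complex-linear map from $f_{k,g}$ leaves a Lipschitz antiholomorphic map, which is affine by Liouville's theorem. So $f_{k,g}$ is additive, a contradiction.

For (b), the pairs $(c,c')$ for which $\nabla\psi$ is a polynomial on $RQ_k$ form a subspace of $\C^{2n}$. It decreases with $R$, so it is constant for large $R$. For a pair in the limiting subspace, $\nabla\psi$ is a bounded polynomial on $V$, and therefore $\psi$ is additive.

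The map $f_k$ is differentiable at $p_k(\phi)$ for almost every $\phi$. For any trigonometric polynomial $\zeta$, dominated convergence gives
\begin{equation}\label{eq:lin}
f_k(p_k+b\zeta)=f_k(p_k)+b\,\mathcal L_k\zeta+o(b)\quad\text{in }L_1(\T^d),
\end{equation}
where
\[
(\mathcal L_k\zeta)_g=\sum_{h\in S}\Bigl(\bigl((\partial_hf_{k,g})\circ p_k\bigr)\zeta_h+\bigl((\bar\partial_hf_{k,g})\circ p_k\bigr)\overline{\zeta_h}\Bigr).
\]
A \emph{tone} $(k,h,\lambda)$ with amplitude $a\in\C^n$ is a term $ae^{j\lambda\cdot\phi}$ in component $h$ of $\zeta_k$. Its image under $\mathcal L_k$ has spectrum in $\pm\lambda+\Lambda_k$. If $\lambda\notin\Lambda_k$, these two cosets are different. If moreover $h=h(k,g)$, the tone contributes $K_{k,g}(\kappa)a$ to component $g$ at frequency $\lambda+\kappa$.

We will choose finitely many lattice vectors, called \emph{fresh steps}, one after another. Each must have norm greater than $2$ plus twice the sum of the norms of all earlier ones. Properties (a) and (b) will allow this. It ensures the following property.
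\begin{enumerate}
\item[(F)] A combination of fresh steps with coefficients in $\{0,\pm1,\pm2\}$, not all zero, has norm greater than $2$.
\end{enumerate}

\emph{Step 2: A chain that sustains a given tone.}
Let a tone $(k_0,g_0,\lambda_0)$ be given, which we call the \emph{seed}. We go backwards around the loop. For $i\ge1$ put $k_i=k_0-i$ and $g_i=h(k_i,g_{i-1})$. The sequence $(k_i,g_i)$ is eventually periodic. Choose $i_0\ge1$ and an integer $J>\pi/\epsilon$ such that it has period $J$ for $i\ge i_0$. In particular, $m$ divides $J$. Put $i_1=i_0+2J$.

For $1\le i\le i_0+J$, choose a fresh step $\kappa_i\in\Lambda_{k_i}$ with $K_{k_i,g_{i-1}}(\kappa_i)\ne0$. For $i_0+J<i\le i_1$, put $\kappa_i=-\kappa_{i-J}$. By periodicity and evenness,
\[
K_i:=K_{k_i,g_{i-1}}(\kappa_i)\ne0\qquad(1\le i\le i_1).
\]
Put $\lambda_i=\lambda_{i-1}-\kappa_i$. The \emph{chain} consists of the tones $(k_i,g_i,\lambda_i)$ with $0\le i<i_1$. Tone $i_1$ coincides with tone $i_0$. Tone $i$ is meant to generate tone $i-1$, so we seek amplitudes with
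\begin{equation}\label{eq:chain}
a_{i_1}=a_{i_0},\qquad K_ia_i\ \text{ $\epsilon$-aligned with }\ a_{i-1}\quad(1\le i\le i_1).
\end{equation}

We claim that \eqref{eq:chain} can be solved for every $a_0$ in some nonempty open set $O\subset\C^n$. Consider the product
\[
E_{i_0+1}K_{i_0+1}\,E_{i_0+2}K_{i_0+2}\cdots E_{i_1}K_{i_1}
\]
with variable matrices $E_i$. Its trace is a nonzero polynomial in their entries, since suitable matrix units $E_i$ turn it into a product of one nonzero entry from each $K_i$. So the trace is nonzero for some $E_i$ with $\sbar(E_i-I)<\epsilon/4$. The product then has an eigenvector $a_{i_1}$ with eigenvalue $\rho e^{j\delta}$, where $\rho>0$ and $|\delta|\le\pi$. Define
\[
a_{i-1}=\rho^{-1/(2J)}e^{-j\delta/(2J)}E_iK_ia_i\qquad(i_0<i\le i_1).
\]
Then $a_{i_0}=a_{i_1}$, so all these vectors are nonzero. The matrix $E_i$ moves a normalized vector by less than $\epsilon/2$, and the scalar factor moves it by at most $\pi/(2J)<\epsilon/2$. This gives \eqref{eq:chain} for $i>i_0$.

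These conditions are open and $K_{i_0}\ne0$, so we may perturb $a_{i_0}=a_{i_1}$ to obtain $K_{i_0}a_{i_0}\ne0$. For $i=i_0-1,\dots,1$, choose $a_i$ outside $\ker K_i$ and $\epsilon$-aligned with $K_{i+1}a_{i+1}$. Finally, let $O$ be the set of vectors $\epsilon$-aligned with $K_1a_1$. This proves the claim. Note that \eqref{eq:chain} is preserved when all amplitudes of a chain are multiplied by the same nonzero complex number.

\emph{Step 3: Regenerating the pumps.}
Fix $k$, $g$ and $l$. Let $\iota\in\Lambda_{k+1}$ be the unit vector belonging to $\phi_{k+1,g,l}$, and write $w=w_{k,g}$. The pump $p_{k+1,g}$ has coefficient $Rv_{k+1,g,l}/2$ at both $\iota$ and $-\iota$. We choose seeds so that $y=(\mathcal L_k\zeta_k)_g$ has coefficient $w$ at both.

Record the contribution of a tone as the vector $\bigl(\widehat y(\iota),\overline{\widehat y(-\iota)}\bigr)\in\C^{2n}$. Let $\kappa\in\Lambda_k$, and let $\psi$ be as in (b). The formula for $\mathcal L_k$ gives two cases.
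\begin{itemize}
\item The contribution of $(k,h,\iota-\kappa)$ is linear in its amplitude $a$. Its bilinear pairing with $(c,c')$ is $\widehat{(\partial_h\psi)\circ p_k}(\kappa)\,a$.
\item The contribution of $(k,h,\kappa-\iota)$ is conjugate-linear in $a$. Its pairing with $(c,c')$ is $\widehat{(\bar\partial_h\psi)\circ p_k}(\kappa)\,\bar a$.
\end{itemize}

Let $\mathcal E$ be the complex span of the contributions of the seeds chosen so far for $\iota$. Initially $\mathcal E=\{0\}$. If $(w,\bar w)\notin\mathcal E$, choose $(c,c')$ that annihilates $\mathcal E$ but not $(w,\bar w)$. By \eqref{eq:w}, the corresponding $\psi$ is not additive. By (b), one of the two Fourier coefficients above is nonzero for some $h$ and some fresh step $\kappa$. Take the corresponding tone as a new seed and build its chain by Step~2. Choose its amplitude in $O$ so that the pairing is nonzero. This increases $\dim\mathcal E$.

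After at most $2n$ seeds, we have $(w,\bar w)\in\mathcal E$. Multiply each of these chains by a suitable complex number, discarding it if the number is zero, so that the contributions of the seeds add up to $(w,\bar w)$. Do this for every triple $(k,g,l)$. Let $\zeta_k$ be the sum of all tones with first label $k$ in all the chains.

\emph{Step 4: The tones do not interfere.}
We claim that no tone of $\zeta_k$ has its frequency in $\Lambda_k$. We also claim that the frequencies of two different tones of $\zeta_k$ satisfy $\lambda\not\equiv\pm\lambda'$ modulo $\Lambda_k$, unless both tones are seeds for the same $\iota$.

In each chain we can write
\[
\lambda_i=\pm\iota-(\kappa_0+\kappa_1+\dots+\kappa_i),
\]
where $\kappa_0\in\Lambda_{k_0}$ is the fresh step of the seed, with its sign adjusted. After cancellation, the sum runs over the index set
\begin{equation}\label{eq:index}
\{0,\dots,i\}\ \text{ if }i\le i_0+J,\qquad\{0,\dots,i_0\}\cup\{i-J+1,\dots,i_0+J\}\ \text{ if }i_0+J<i<i_1.
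\end{equation}
Reduce modulo $\Lambda_k$ by deleting the coordinates of $\Lambda_k$. A seed of $\zeta_k$ reduces to $\pm\iota\ne0$. For any other tone, the index set contains $0$ and $1$. The steps $\kappa_0$ and $\kappa_1$ lie in different sublattices because $m\ge2$. Such a tone therefore reduces to a vector of norm at most one, minus a nonempty sum of distinct fresh steps of its own chain.

Seeds for different $\iota$ are plainly not congruent up to sign. Property (F) excludes every other forbidden congruence except one: $\lambda_i\equiv\lambda_{i'}$ within a single chain, with $1\le i<i'<i_1$ and $k_i=k_{i'}=k$.

In that case $\kappa_{i+1}+\dots+\kappa_{i'}\in\Lambda_k$. By (F), each term of this sum that is not in $\Lambda_k$ must be cancelled by its negative within the sum. The first term is not in $\Lambda_k$, which forces $i\ge i_0$ and $i+1+J\le i'$. Then $\kappa_{i'+1-J}$ also occurs in the sum. Its index lies in $(i_0,i_0+J]$, and it belongs to $\Lambda_{k-1}$. Its negative is $\kappa_{i'+1}$, which does not occur. This contradiction proves the claim.

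The sets \eqref{eq:index} are nonempty and distinct. So (F) also shows that all tones of all chains have different frequencies, and that none of these is a pump frequency. Hence the $z_k=p_k+b\zeta_k$ are nonzero and have pairwise disjoint spectra.

\emph{Step 5: Conclusion.}
A nonzero coefficient of $z_{k+1,g}$ is of one of two kinds.
\begin{itemize}
\item It is a pump coefficient $Rv_{k+1,g,l}/2$ at $\pm\iota$. By Step~4, only the seeds for $\iota$ contribute to $(\mathcal L_k\zeta_k)_g$ there. By Step~3, they contribute $w_{k,g}$.
\item It is a chain coefficient $ba_{i-1}$ at $\lambda_{i-1}$, with $k_i=k$ and $g_{i-1}=g$. Since $\lambda_{i-1}\equiv\lambda_i$ modulo $\Lambda_k$, only tone $i$ contributes there, and it contributes $K_ia_i$.
\end{itemize}
In both cases the frequency lies outside $\Lambda_k$, so $f_k(p_k)$ contributes nothing. By \eqref{eq:lin}, the coefficient of $f_{k,g}\circ z_k$ is $bw_{k,g}+o(b)$ or $bK_ia_i+o(b)$, respectively. The choice of the $v_{k+1,g,l}$ and \eqref{eq:chain} now give all the required alignments for small $b>0$. \hfill$\square$

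\section{Proof of Theorem~\ref{thm:osc}}\label{app:osc}

\emph{Step 1: Reduction.}
Replace $P_m$ by $-P_m$, so that the unforced equations read $x_{k+1}=W_kP_kx_k$ for all $k$ modulo $m$. Suppose that $P_k$ is nonlinear and $P_{k+1}$ is linear. By Lemma~\ref{lem:defect}(ii), there is a constant $W_k=C$ with $\sbar(C-I)\le\sin\epsilon$ for which $P_{k+1}CP_k$ is nonlinear. This $C$ belongs to $\W_\epsilon$ and has norm at most $2$. Regard the cascade as one subsystem, and repeat. We may thus assume that $m\ge2$ and that all $P_k$ are nonlinear, provided that we make the product in \eqref{eq:gain} arbitrarily small.

Put $\beta=\epsilon/3$, and choose $\epsilon_1>0$ with $\epsilon_1(1+\cot\beta)\le\frac12\sin\beta$. Take $T_*$, $\Omega_k$ and $u_k$ from Theorem~\ref{thm:dyn} with tolerance $\epsilon_1$. Below, $\delta\in(0,1)$ is a small parameter, and $M$ denotes constants that do not depend on it.

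\emph{Step 2: Resonators of small phase.}
The function $q_0(z)=\bigl((1-z)/\sqrt2\bigr)^{4\beta/\pi}$ is holomorphic in the unit disk and continuous on its closure. It satisfies
\[
|q_0|\le2,\qquad|\arg q_0|\le2\beta,\qquad q_0(1)=0,\qquad q_0(\mp j)=e^{\pm j\beta}.
\]
The values of $q_0+\delta/2$ form a compact subset of the open sector $|\arg z|<2\beta$. Uniform approximation therefore gives a real polynomial $q$ that maps the closed disk into this sector and satisfies $|q-q_0|\le\delta$ there.

For $\omega\in\bigcup_k\Omega_k$ and small $\eta>0$, put
\[
B^\pm_\omega(s)=q\!\left(\frac{s^2-\eta s+\omega^2\pm\eta\omega}{s^2+\eta s+\omega^2\pm\eta\omega}\right).
\]
The inner function is stable and all-pass, and equals $\mp j$ at $s=j\omega$. At $s=j\nu$ with $\bigl||\nu|-\omega\bigr|\ge\pi/T_*$, it differs from $1$ by $O(\eta/(1+|\nu|))$. Thus $B_\omega^\pm$ is stable and real-rational. On the closed right half-plane, including $\infty$, it satisfies $0<|B^\pm_\omega|\le3$ and $|\arg B^\pm_\omega|<2\beta$. Choosing $\eta$ small in terms of $\delta$, we also have
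\begin{align}
|B^\pm_\omega(j\omega)-e^{\pm j\beta}|&\le\delta,\label{eq:on}\\
|B^\pm_\omega(j\nu)-q(1)|&\le\frac{\delta}{1+|\nu|}\quad\text{if }\bigl||\nu|-\omega\bigr|\ge\frac\pi{T_*},\label{eq:off}
\end{align}
where $0<q(1)\le\delta$.

\emph{Step 3: Interpolation.}
For $\omega\in\Omega_{k+1}$ put $t_\omega=|u_{k+1}[\omega]|/|(P_ku_k)[\omega]|$. Let $A_\omega$ be any complex matrices with
\begin{equation}\label{eq:A}
\sbar(A_\omega-t_\omega I)\le\epsilon_1t_\omega.
\end{equation}
We look for real matrices $C^\pm_\omega$ such that
\begin{equation}\label{eq:W}
W_k=\sum_{\omega\in\Omega_{k+1}}\bigl(B^+_\omega C^+_\omega+B^-_\omega C^-_\omega\bigr)
\end{equation}
satisfies $W_k(j\omega)=A_\omega$ for all $\omega\in\Omega_{k+1}$. This is a square real-linear system. By \eqref{eq:on} and \eqref{eq:off}, its coefficients are within $2\delta$ of those of the decoupled system $e^{j\beta}C^+_\omega+e^{-j\beta}C^-_\omega=A_\omega$. The latter has the unique solution
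\[
\frac{\re A_\omega}{2\cos\beta}\pm\frac{\im A_\omega}{2\sin\beta},
\]
with real and imaginary parts taken entrywise. Put $c_\omega=t_\omega/(2\cos\beta)$. By \eqref{eq:A} and the choice of $\epsilon_1$, this solution is within $\frac12c_\omega\sin\beta$ of $c_\omega I$. For small $\delta$, the true system therefore has a unique solution, given by a linear map of the $A_\omega$ of norm at most $M$. For all data satisfying \eqref{eq:A}, it obeys
\[
\sbar(C^\pm_\omega-c_\omega I)\le c_\omega\sin\beta.
\]

For $a\ne0$ and $s$ in the closed right half-plane, including $\infty$, each vector $B^\pm_\omega(s)C^\pm_\omega a$ is nonzero and makes an angle of at most $2\beta+\beta=\epsilon$ with $a$. By convexity, the same holds for $W_k(s)a$. Hence $W_k\in\W_\epsilon$.

Moreover, $\sbar(W_k(j\nu))\le M$ for all $\nu\in[0,\infty]$. The bound improves to $M\delta$ when the distance from $\nu$ to $\Omega_{k+1}$ is at least $\pi/T_*$. The $\Omega_k$ are disjoint subsets of $(2\pi/T_*)\Z$, so at each $\nu$ the improved bound holds for all but at most one $k$. Since $m\ge2$, the product in \eqref{eq:gain} is at most $M\delta$.

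\emph{Step 4: The remaining harmonics.}
Let $X$ be the space of continuous $T_*$-periodic signals with the supremum norm. Let $\Pi_k$ be the Fourier projection of $X$ onto the frequencies $\pm\Omega_k$. For $\tilde x\in X^m$ put $y_k=P_k(u_k+\tilde x_k)$, and for $\omega\in\Omega_{k+1}$ put
\[
A_\omega(\tilde x)=t_\omega I+\frac{\bigl(u_{k+1}[\omega]-t_\omega y_k[\omega]\bigr)\,y_k[\omega]^*}{|y_k[\omega]|^2}.
\]
Then $A_\omega(\tilde x)\,y_k[\omega]=u_{k+1}[\omega]$. At $\tilde x=0$, alignment says exactly that \eqref{eq:A} holds with strict inequality. Fix a closed ball about $0$ in $X^m$ on which \eqref{eq:A} holds and all $|y_k[\omega]|$ are bounded away from zero. This ball does not depend on $\delta$.

For $\tilde x$ in the ball, let $W_k^{\tilde x}$ be the filter \eqref{eq:W} with data $A_\omega(\tilde x)$, and let $C^\pm_\omega(\tilde x)$ be its coefficients. By construction,
\begin{equation}\label{eq:balance}
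\Pi_{k+1}W_k^{\tilde x}y_k=u_{k+1}.
\end{equation}
Define a map $\Phi$ on the ball by
\[
\Phi(\tilde x)_{k+1}=(I-\Pi_{k+1})W_k^{\tilde x}y_k=\sum_{\omega\in\Omega_{k+1}}\sum_\pm B^\pm_\omega(I-\Pi_{k+1})\bigl(C^\pm_\omega(\tilde x)y_k\bigr).
\]
The maps $\tilde x\mapsto C^\pm_\omega(\tilde x)y_k$ are bounded and Lipschitz on the ball, uniformly in $\delta$. Each operator $B^\pm_\omega(I-\Pi_{k+1})$ has norm at most $M\delta$ on $X$. Indeed, its constant part is $q(1)(I-\Pi_{k+1})$. By \eqref{eq:off}, Cauchy--Schwarz and Parseval, the rest has norm at most
\[
\delta\Bigl(\sum_{\nu\in(2\pi/T_*)\Z}(1+|\nu|)^{-2}\Bigr)^{1/2}.
\]
For small $\delta$, the map $\Phi$ is therefore a contraction of the ball into itself.

Let $\tilde x$ be its fixed point, and take $W_k=W_k^{\tilde x}$ and $x_k=u_k+\tilde x_k$. Adding \eqref{eq:balance} to the fixed point equation gives $x_{k+1}=W_kP_kx_k$. Since $\Pi_kx_k=u_k\ne0$, this periodic solution is nonconstant.

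\emph{Step 5: Well-posedness.}
We have $\sbar(W_k(\infty))\le M\delta$, and the strictly proper part of $W_k$ has a bounded impulse response. Take $\delta$ small enough that $\sbar(W_k(\infty))$ times the mass of the measure of $P_k$ is less than one for every $k$. Then there is $\tau_0>0$ such that, for any fixed past up to a time $t_0$, each $W_kP_k$ is a contraction in the supremum norm on $[t_0,t_0+\tau_0]$. Solving on successive intervals shows that \eqref{eq:loop} is well-posed. By Lemma~\ref{lem:unstable}, it is not stable. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{Zames}
G.~Zames, ``On the input-output stability of time-varying nonlinear feedback systems, Part I,'' \emph{IEEE Trans. Autom. Control}, vol.~11, no.~2, pp. 228--238, 1966.

\bibitem{Cyclic}
C.~Chen, W.~Chen, D.~Zhao, J.~Chen, and L.~Qiu, ``A cyclic small phase theorem,'' arXiv:2312.00956, 2023.

\bibitem{Ponomarev}
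A.~Ponomarev, ``Compositional small-gain and small-phase stability analysis,'' arXiv:2606.14745, 2026.

\bibitem{Cactus}
X.~Yang, W.~Chen, and L.~Qiu, ``The $\theta$-symmetric SRG with applications to stability of cactus dynamic networks,'' arXiv:2608.12591, 2026.

\bibitem{Sontag}
E.~D. Sontag, ``Passivity gains and the `secant condition' for stability,'' \emph{Syst. Control Lett.}, vol.~55, no.~3, pp. 177--183, 2006.

\bibitem{Arcak}
M.~Arcak and E.~D. Sontag, ``Diagonal stability of a class of cyclic systems and its connection with the secant criterion,'' \emph{Automatica}, vol.~42, no.~9, pp. 1531--1537, 2006.

\bibitem{Phase}
C.~Chen, D.~Zhao, W.~Chen, S.~Z. Khong, and L.~Qiu, ``Phase of nonlinear systems,'' arXiv:2012.00692, 2020.

\bibitem{Angle}
C.~Chen, W.~Chen, D.~Zhao, S.~Z. Khong, and L.~Qiu, ``The singular angle of nonlinear systems,'' arXiv:2109.01629, 2021.

\bibitem{SRG}
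T.~Chaffey, F.~Forni, and R.~Sepulchre, ``Graphical nonlinear system analysis,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~10, pp. 6067--6081, 2023.

\bibitem{Shamma}
J.~S. Shamma, ``Robust stability with time-varying structured uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol.~39, no.~4, pp. 714--724, 1994.

\bibitem{MT}
A.~Megretski and S.~Treil, ``Power distribution inequalities in optimization and robustness of uncertain systems,'' \emph{J. Math. Syst. Estim. Control}, vol.~3, no.~3, pp. 301--319, 1993.

\bibitem{Fitts}
R.~E. Fitts, ``Two counterexamples to Aizerman's conjecture,'' \emph{IEEE Trans. Autom. Control}, vol.~11, no.~3, pp. 553--556, 1966.

\bibitem{Seiler}
P.~Seiler and J.~Carrasco, ``Construction of periodic counterexamples to the discrete-time Kalman conjecture,'' arXiv:2009.02468, 2020.

\bibitem{Ballantine}
C.~S. Ballantine, ``Products of positive definite matrices. I,'' \emph{Pacific J. Math.}, vol.~23, pp. 427--433, 1967.

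\bibitem{ManleyRowe}
J.~M. Manley and H.~E. Rowe, ``Some general properties of nonlinear elements, Part I: General energy relations,'' \emph{Proc. IRE}, vol.~44, no.~7, pp. 904--913, 1956.

\bibitem{MeesBergen}
A.~I. Mees and A.~R. Bergen, ``Describing functions revisited,'' \emph{IEEE Trans. Autom. Control}, vol.~20, no.~4, pp. 473--478, 1975.

\end{thebibliography}

\end{document}
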